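# A Converse for Directed Acyclic Networks: When Conditional Tables and Independence Statements Always Determine a Joint Valuation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The conditional tables of a causal network can be filled in freely, and together with its independence statements they then determine exactly one joint distribution. This paper asks which other lists of tables and conditional independence statements have this property. For finite variables with at least two values there are none: the tables must be those of a directed acyclic network, possibly with variables grouped into blocks, every statement must be a d-separation, and the joint distribution is the product. This holds for all valuations that satisfy the axioms of Cano, Delgado, and Moral and two further axioms on supports and relabelling, including probabilities and belief functions. It fails for Gaussian variables, for context-specific statements, and when uniqueness is not required. We also characterize the systems of information, in the sense of those authors, that are complete and deterministic for every choice of tables. When independence is given by d-separation and each table involves a bounded number of variables, this property can be tested in polynomial time. Completeness alone is EXPTIME-complete in the same setting, even for graphs without loops.

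KEYWORDS: ***causal network, conditional valuation, d-separation, system of information, completeness, symmetry***

## 1. INTRODUCTION

Cano, Delgado, and Moral [1] extended the valuation calculus of Shenoy and Shafer [2] so that it covers the specification of a problem as well as its computation. They require a specification to yield exactly one global valuation. Their Proposition 7 shows that Pearl's causal networks [3] do so, whatever conditional valuations are placed at the nodes.

We study the converse. Suppose that we fix a list of conditional tables to be requested from an expert, and a list of independence statements to be assumed. If every possible answer of the expert determines exactly one joint valuation, must the two lists describe a causal network?

The notation, and two examples showing that the answer could have been negative, are as follows.

NOTATION The variables are $X_i$, $i\in N=\{1,\dots,n\}$. Except in Example 2, $X_i$ takes values in a fixed finite set $U_i$ with at least two elements, two of which are called 0 and 1.

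- $U_I=\prod_{i\in I}U_i$, and $x^{\downarrow J}$ is the restriction of a configuration $x$ to $J$.
- Juxtaposition of sets of indices denotes their union.
- $A\perp B\mid C$, for disjoint sets, states that $X_A$ and $X_B$ are independent given $X_C$. If $B$ meets $C$, it abbreviates $A\perp B\setminus C\mid C$. An empty $C$ is omitted.
- $(I\mid J)$ denotes a table for $X_I$ given $X_J$. Its *head* is $I$ and its *tail* is $J$.

EXAMPLE 1 Take binary variables and strictly positive tables $p(x_1)$, $p(x_2)$, $p(x_3\mid x_1,x_2)$. In place of the usual statement $1\perp2$, assume that $X_1$ and $X_2$ are independent in the context $X_3=0$. This fixes the odds ratio of $p(x_1,x_2)$ as the reciprocal of that of $p(X_3=0\mid x_1,x_2)$. There is exactly one $2\times2$ distribution with given positive margins and a given odds ratio. So every choice of tables determines exactly one joint distribution, and in general it is not their product.

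EXAMPLE 2 Take the same three tables for centred Gaussian variables. They give variances $v_1,v_2$ and a regression $X_3=\beta_1X_1+\beta_2X_2+\varepsilon$ with residual variance $\sigma^2$. Only the correlation $\rho$ of $X_1$ and $X_2$ is left open. The ordinary statement $1\perp2\mid3$ says that an entry of the inverse covariance matrix vanishes, that is,
$$\frac{\rho}{1-\rho^2}=\frac{\beta_1\beta_2\sqrt{v_1v_2}}{\sigma^2}.$$
This equation has exactly one root in $(-1,1)$. So the tables of the graph $1\to3\leftarrow2$, together with a statement that the graph does not support, always determine exactly one nonsingular Gaussian distribution.

Our main result, Proposition 4, says that nothing of this kind happens with finite variables and ordinary independence statements. The reason is symmetry. A method of joining the tables that ignores the names of the values cannot guarantee any independence beyond d-separation, and a unique solution necessarily ignores those names.

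Besag [4] and Gelman and Speed [5] study when conditionals that are known to be compatible determine a positive distribution. Vorob'ev [6] characterizes the families of marginals for which pairwise consistency guarantees a joint distribution, and Bergsma and Rudas [7] characterize when marginal log-linear parameters can be chosen freely. Geiger and Pearl [8] and Meek [9] prove that the *product* of the tables of a network guarantees no independence beyond d-separation. Abstract treatments of independence in networks are given by Shenoy [10, 11] and by Fritz and Klingler [12]. Our Proposition 3 extends the completeness theorem of [8, 9] from the product to every symmetric way of joining the tables. This allows both the graph and the product to be deduced. We have not found the converse question in the literature.

In the second section we define schemes and their solutions. In the third we prove the main result. In the fourth we answer the corresponding question for the rules of inference of [1]. In the fifth we determine the complexity of recognizing complete systems, with and without determinism.

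## 2. VALUATIONS AND SPECIFICATION SCHEMES

As in [1], there is a set $\mathcal V_I$ of valuations for each $I\subseteq N$, with operations of combination and marginalization. Axioms 1–3 say that combination is commutative and associative, that $(V^{\downarrow J})^{\downarrow I}=V^{\downarrow I}$ for $I\subseteq J$, and that $(V\otimes W)^{\downarrow I}=V\otimes W^{\downarrow I\cap J}$ for $V\in\mathcal V_I$, $W\in\mathcal V_J$. Axiom 4 provides a neutral element $V_0$, with $V\otimes V_0^{\downarrow J}=V$ for $V\in\mathcal V_I$ and $J\subseteq I$. Axioms 5 and 6 concern the contradiction and will not be needed.

For disjoint $I,J$, the set $\mathcal V_{I|J}$ of *conditional valuations* consists of those $W\in\mathcal V_{IJ}$ with $W^{\downarrow J}=V_0^{\downarrow J}$.

By [1, Proposition 4], if $V\in\mathcal V_S$, $W\in\mathcal V_T$ and $S\cap T\subseteq A\subseteq ST$, then
$$(V\otimes W)^{\downarrow A}=V^{\downarrow A\cap S}\otimes W^{\downarrow A\cap T}.\tag{1}$$
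Let $M\in\mathcal V_S$ and $W\in\mathcal V_{I|J}$, where $J\subseteq S$ and $I\cap S=\emptyset$. For $A\subseteq SI$, Axioms 2–4 and (1) give
$$(M\otimes W)^{\downarrow A}=\begin{cases}M^{\downarrow A}&\text{if }A\cap I=\emptyset,\\ M^{\downarrow A\setminus I}\otimes W^{\downarrow (A\cap I)J}&\text{if }J\subseteq A.\end{cases}\tag{2}$$

The axioms of [1] do not relate valuations to the values of the variables. We add two axioms that do, and assume them throughout. A *relabelling* is an element of the group $\prod_i\mathrm{Sym}(U_i)$.

**Axiom 7** *Support.* Each $V\in\mathcal V_I$ has a support $s(V)\subseteq U_I$. We have $s(V_0)=U_N$ and $s(V^{\downarrow J})=s(V)^{\downarrow J}$. A configuration belongs to $s(V\otimes W)$ if and only if its restrictions belong to $s(V)$ and $s(W)$.

**Axiom 8** *Relabelling.* Relabellings act on each $\mathcal V_I$ and commute with combination, marginalization, and support. Every $R\subseteq U_{IJ}$ with $R^{\downarrow J}=U_J$ is the support of some $W\in\mathcal V_{I|J}$ that is fixed by all relabellings preserving $R$.

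EXAMPLE 3 In Probability Theory the support is the set of points of positive value, and $W$ is uniform on each section of $R$. For Belief Functions the support is the union of the focal sets, and $W$ puts all its mass on $R$. For possibility distributions with product and maximum, taken up to a positive factor, $W$ is the indicator of $R$.

We shall often describe a table by its support, meaning the valuation supplied by Axiom 8.

DEFINITION 1 *A scheme consists of pairs $(I_k\mid J_k)$, $k=1,\dots,m$, with $I_k\neq\emptyset$ and $I_k\cap J_k=\emptyset$, and a set $D$ of independence statements. An assignment is a choice of tables $V_k\in\mathcal V_{I_k|J_k}$. A solution for the assignment is a valuation $V\in\mathcal V_N$ with nonempty support such that:*

1. *$V^{\downarrow I_kJ_k}=V^{\downarrow J_k}\otimes V_k$ for every $k$;*
2. *for each statement $A\perp B\mid C$ of $D$, there are $W_1\in\mathcal V_{AC}$ and $W_2\in\mathcal V_{BC}$ with $V^{\downarrow ABC}=W_1\otimes W_2$.*

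The second condition is Shenoy's definition of independence [10]. For probabilities both conditions have their usual meaning. The first condition implies that
$$x\in s(V)\ \Longrightarrow\ x^{\downarrow I_kJ_k}\in s(V_k)\quad\text{for all }k.\tag{3}$$

DEFINITION 2 *A scheme is recursive if its heads partition $N$ and its tables can be numbered so that $J_k\subseteq I_1\cdots I_{k-1}$. Its graph $G$ is then the directed acyclic graph in which the parents of $v\in I_k$ are the elements of $J_k$ and the elements of $I_k$ smaller than $v$.*

A *collider* of an undirected path is a node at which the arrows of the path converge. A simple path is *active* given $C$ if each collider is in $C$ or has a descendant in $C$, and none of its other nodes is in $C$. The statement $A\perp B\mid C$ is a *d-separation* if no active path joins $A$ to $B$.

The following proposition is essentially known [1, 11]. We include the proof because our heads may contain several variables.

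PROPOSITION 1 If a scheme is recursive and all its statements are d-separations of $G$, then $P=V_1\otimes\cdots\otimes V_m$ is a solution for every assignment.

*Proof* By (2), the marginal of $P$ on $I_1\cdots I_k$ is $V_1\otimes\cdots\otimes V_k$. A further use of (2) gives $P^{\downarrow I_kJ_k}=P^{\downarrow J_k}\otimes V_k$. Also $P^{\downarrow\emptyset}=V_0^{\downarrow\emptyset}$, so $s(P)\ne\emptyset$.

Let $A\perp B\mid C$ be a d-separation, and let $S$ consist of $ABC$ and its ancestors. Applying (2) from the last table to the first,
$$P^{\downarrow S}=\bigotimes_{k:\,I_k\cap S\neq\emptyset}V_k^{\downarrow (I_k\cap S)J_k}.$$
The domain of each factor consists of a node of $S$ and its parents. By the moral graph form of d-separation [13], $S\setminus C$ splits into sets $A'\supseteq A$ and $B'\supseteq B$ such that each of these domains lies in $A'C$ or in $B'C$. Group the factors accordingly, extend the two groups to $A'C$ and $B'C$ by neutral elements, and marginalize to $ABC$ using (1). ■

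## 3. SCHEMES WITH A UNIQUE SOLUTION

We begin with a standard fact about active paths (compare [8]).

PROPOSITION 2 Suppose that $A\perp B\mid C$ is not a d-separation. Then there is an active path $\pi$ from $A$ to $B$, with colliders $c_1,\dots,c_r$, and there are pairwise disjoint directed paths $\rho_i$ from $c_i$ to $C$, possibly of length zero, such that $\rho_i$ meets $\pi$ only at $c_i$.

*Proof* Give a collider the weight $1+d$, where $d$ is its directed distance to $C$. Choose an active path $\pi$ from $A$ to $B$ of least total weight. Let $\rho_i$ be a shortest directed path from $c_i$ to $C$, so that only its last node is in $C$.

Suppose that $\rho_i$ returns to $\pi$, for the first time at $w$. Replace the part of $\pi$ between $c_i$ and $w$ by the corresponding part of $\rho_i$. If $w$ is a collider of the new path, it is in $C$ or has a descendant there. If it is not, then it was not a collider of $\pi$, and so is outside $C$. The new path is therefore active. It has lost the collider $c_i$ and gained at most $w$, which has smaller weight. This is impossible.

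Suppose now that $\rho_i$ meets $\rho_j$, and let $w$ be its first node on $\rho_j$. Replace the part of $\pi$ between $c_i$ and $c_j$ by the two directed paths to $w$. The result is active, loses $c_i$ and $c_j$, and gains only $w$. This is again impossible. ■

PROPOSITION 3 For a scheme whose heads cover $N$, the following are equivalent.

(a) For every assignment, and every relabelling $g$ with $g^2=1$ that fixes all its tables, some solution is fixed by $g$.

(b) The scheme is recursive and all its statements are d-separations of $G$.

In Probability Theory it is enough to assume (a) for strictly positive tables.

*Proof* If (b) holds, the product is a solution by Proposition 1, and it is fixed by every relabelling that fixes the tables. Assume (a). Taking $g=1$ shows that every assignment has a solution.

*The scheme is recursive.* If $v$ belongs to two heads, let one table force $x_v=0$ and the other force $x_v=1$. By (3) there is no solution. Hence the heads partition $N$.

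If the tables cannot be ordered, there is a cycle of variables $v_1,\dots,v_t$, in distinct heads, each belonging to the tail of the table of the next. For $i<t$, force $x_{v_{i+1}}=0$ if and only if $x_{v_i}=0$. Force $x_{v_1}=0$ if and only if $x_{v_t}\neq0$. Again (3) excludes a solution.

*The statements are d-separations.* Suppose that $A\perp B\mid C$ belongs to $D$ and is not a d-separation. Take the paths of Proposition 2. Let $a\in A$ and $b\in B$ be the ends of $\pi$, and let $d_i\in C$ be the last node of $\rho_i$. Call $u$ an *input* of $v$ if the arc $u\to v$ lies on one of these paths. We use parity tables of the kind employed in [8]:

- A node outside the paths takes the value 0.
- A node of $\pi$ without inputs may take either of the values 0, 1.
- Every other node of the paths equals the sum modulo 2 of its one or two inputs. If an input is outside $\{0,1\}$, the node may take either of the values 0, 1.

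Let $R_k\subseteq U_{I_kJ_k}$ be defined by the rules for the nodes of $I_k$. These nodes can be filled in one after another, so $R_k^{\downarrow J_k}=U_{J_k}$.

Let $g$ interchange 0 and 1 at the non-colliders of $\pi$, including $a$ and $b$, and do nothing elsewhere. A node with one input is changed exactly when its input is changed. A collider is unchanged, and both its inputs are changed. Thus $g$ preserves every $R_k$, and Axiom 8 supplies tables with supports $R_k$ that are fixed by $g$. Observe that $g$ changes no variable of $C$.

Let $V$ be a solution fixed by $g$. By (3), every $x\in s(V)$ has all its coordinates in $\{0,1\}$. It is constant on each of the segments into which the colliders divide $\pi$, and $x_{d_i}=x_{c_i}$ is the sum of the values on the two segments adjacent to $c_i$. Adding these equations,
$$x_a+x_b=x_{d_1}+\cdots+x_{d_r}\pmod 2.\tag{4}$$

Choose $x\in s(V)$. Then $gx\in s(V)$, and $x$ and $gx$ agree on $C$. By the factorization of $V^{\downarrow ABC}$ and Axiom 7, some point of $s(V)$ agrees with $x$ on $AC$ and with $gx$ on $B$. This point violates (4).

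*Positive tables.* Suppose that (a) is known only for strictly positive probabilistic tables. Mix each table used above with the uniform table, giving the latter weight $\varepsilon$. The mixtures are still fixed by $g$, so they have a solution $p_\varepsilon$ fixed by $g$. The conditions of Definition 1 are the polynomial equations
$$p(x_{I_k},x_{J_k})=p(x_{J_k})V_k(x_{I_k}\mid x_{J_k}),\qquad p(x_{ABC})p(x_C)=p(x_{AC})p(x_{BC}).$$
A limit point of $p_\varepsilon$ as $\varepsilon\to0$ is therefore a solution for the original tables, and it is fixed by $g$. The preceding arguments apply to it. ■

Condition (a) holds whenever some rule that commutes with relabelling selects a solution for each assignment. The rule need not be continuous or computable. We can now prove the main result.

PROPOSITION 4 Suppose that every assignment of a scheme has exactly one solution. Then the scheme is recursive, all its statements are d-separations of $G$, and the solution is $V_1\otimes\cdots\otimes V_m$.

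In Probability Theory the same is true if only strictly positive tables are considered. In that case we may count either all solutions or only the strictly positive ones.

*Proof* Suppose that $v$ belongs to no head, and make all tables neutral. For $W\in\mathcal V_{\{v\}|\emptyset}$, put $V=W\otimes V_0^{\downarrow N\setminus\{v\}}$. By (1),
$$V^{\downarrow S}=W^{\downarrow S\cap\{v\}}\otimes V_0^{\downarrow S\setminus\{v\}}$$
for every $S$. So $V$ has the required conditionals and satisfies every independence statement. Two valuations $W$ with different supports give two solutions. In the positive case, use two different positive distributions. Hence the heads cover $N$.

A relabelling that fixes the tables permutes the solutions, and preserves positivity. It therefore fixes the unique solution. Proposition 3 gives the first two conclusions. By Proposition 1 the product is a solution, and it is positive when the tables are. ■

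For probabilities this is an exact characterization. *Every assignment has exactly one solution if and only if the scheme is recursive and the distributions satisfying $D$ are precisely those that factorize on $G$.* Indeed, a distribution satisfying $D$ is a solution for its own conditionals, so uniqueness makes it their product. The other direction is the usual property of causal networks.

The symmetric tables used above form a set of measure zero. If the solution is given by a rational formula, such a set cannot be discarded to escape the conclusion. The argument is an elementary case of a fixed point principle for rational maps [14].

PROPOSITION 5 Consider a probabilistic scheme whose heads cover $N$. Suppose that a rational function $\Phi$ of the entries of the tables gives a solution for almost every assignment. Suppose also that the solution is unique for a set of assignments of positive measure. Then the scheme is recursive, its statements are d-separations, and $\Phi$ is the product.

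*Proof* The strictly positive assignments form an open convex subset $\Theta$ of an affine space, on which relabellings act by permuting coordinates. Let $\delta$ be a common denominator of $\Phi$. By continuity, $\Phi(\theta)$ is a solution for every $\theta\in\Theta$ with $\delta(\theta)\ne0$.

For any relabelling $g$, the function $g^{-1}\Phi(g\theta)$ is also rational and also gives a solution almost everywhere. It agrees with $\Phi$ on a set of positive measure, and hence identically.

Let $g^2=1$, and let $g$ fix $\theta_0\in\Theta$. Choose $\theta_1\in\Theta$ with $\delta(\theta_1)\neq0$, and write $\theta_1-\theta_0=u+w$ with $gu=u$ and $gw=-w$. Put
$$\theta(t)=\theta_0+tw+t^2u,$$
so that $g\theta(t)=\theta(-t)$. The polynomial $\delta(\theta(t))$ does not vanish at $t=1$. Thus $\Phi(\theta(t))$ is a probability distribution for all small $t\ne0$.

Being bounded and rational in $t$, this function has the same limit $p$ on both sides of 0. The limit is a solution for $\theta_0$, and $gp=p$. Proposition 3 now applies. The product is a solution, so it agrees with $\Phi$ on a set of positive measure, and hence identically. ■

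The existence of solutions does not by itself imply that the statements are d-separations.

EXAMPLE 4 Take binary variables, the probability tables of the graph $1\to4\leftarrow2\to5\leftarrow3$, and the single statement $1\perp3\mid45$. This is not a d-separation, but every assignment has a solution.

We shall choose a joint distribution $\gamma$ of $(X_2,X_3)$ with the given margins, draw $X_5$ from its table, draw $X_1$ using only $X_5$, and finally draw $X_4$ from its table.

For $e\in\{0,1\}$, consider the determinant of the matrix $\gamma(x_2,x_3)\,p(X_5=e\mid x_2,x_3)$. It is nonnegative at one end of the segment of admissible $\gamma$ and nonpositive at the other. Choose $\gamma_e$ at which it vanishes. Let $q\le1/2$ be the probability of the less probable value of $X_1$.

Suppose that, for some $e$, the event $X_5=e$ has probability at least $q$ under $\gamma_e$. Use $\gamma_e$, and let $X_1$ take its less probable value only on this event. Given $X_5=e$, the variable $X_3$ is independent of $(X_1,X_2,X_4)$. Given $X_5\ne e$, the variable $X_1$ is constant. The statement holds in both cases.

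Otherwise the probability of $X_5=0$ is below $q$ under $\gamma_0$ and above $1-q$ under $\gamma_1$. It equals $q$ under some mixture of the two. We can then make $X_1$ a function of $X_5$, and the statement holds again.

## 4. COMPLETE AND DETERMINISTIC SYSTEMS OF INFORMATION

In [1], independence statements authorize the construction of new valuations, and the valuations constructed are not required to satisfy them. The converse question for this setting needs a separate argument.

From now on $D$ is a *dependence structure*. It contains the trivial statements $A\perp\emptyset\mid C$, is symmetric in its first two arguments, and satisfies
$$A\perp BB'\mid C\iff A\perp B\mid C\ \text{ and }\ A\perp B'\mid BC.$$
The two implications from left to right are decomposition and weak union. The reverse implication is contraction. An independence statement will now always assert membership in $D$.

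The *system of information* generated by an assignment [1, Definition 4] is the least set of labelled valuations that contains each $(V_k;I_k\mid J_k)$ and is closed under three rules:

- From $(M;J\mid\emptyset)$ and $(W;I\mid J)$, obtain $(M\otimes W;IJ\mid\emptyset)$.
- From $(W;I\mid J)$ and $I\perp K\mid J$, obtain $(W\otimes V_0^{\downarrow K};I\mid JK)$.
- From $(W;I\mid J)$ and $K\subseteq I$, obtain $(W^{\downarrow KJ};K\mid J)$.

We allow a valuation to carry several labels, and include the trivial element $(V_0^{\downarrow\emptyset};\emptyset\mid\emptyset)$. A valuation labelled $(S\mid\emptyset)$ is *valid on $S$*. The system is *complete* if some valuation is valid on $N$, and *complete and deterministic* if exactly one is. Completeness depends only on the scheme.

PROPOSITION 6 The valid valuations are exactly those derived from $V_0^{\downarrow\emptyset}$ by marginalization and the following two operations.

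- *Extension.* Let $M$ be valid on $S$, with $J_k\subseteq S$, $\emptyset\ne I\subseteq I_k\setminus S$, and $I\perp S\mid J_k$. Form $M\otimes V_k^{\downarrow IJ_k}$.
- *Product.* Let $M,M'$ be valid on disjoint sets $S,T$, with $S\perp T$. Form $M\otimes M'$.

*Proof* These operations follow from the rules. Conversely, we claim that every element of the system has the form
$$(W^{\downarrow IJ}\otimes V_0^{\downarrow K};\ I\mid JK),\qquad I\perp K\mid J.$$
Here $W$ is a table with tail $J$, or a valuation derived by the operations with $J=\emptyset$, and $I$ is part of its head.

The second rule preserves this form by contraction. The third preserves it by decomposition and (1). The first rule amounts to an extension or to a marginalization followed by a product, or it changes nothing. Finally, an element of this form with $J=K=\emptyset$ is derived by the operations. ■

We regard a derivation as a tree of these operations. The *origin* of a variable in the resulting valuation is defined recursively. An extension by table $k$ gives origin $k$ to the variables of $I$, and in all other cases origins are inherited.

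DEFINITION 3 *A list is a sequence of pairs $(Q_i,R_i)$, where the $Q_i$ are nonempty and disjoint, $R_i\subseteq Q_1\cdots Q_{i-1}$, and $Q_i\perp Q_1\cdots Q_{i-1}\mid R_i$.*

These are the causal lists of Verma and Pearl [15], with sets in place of single variables. The next fact is standard for such lists.

PROPOSITION 7 A list remains a list under any reordering in which each $R_i$ is still contained in the union of the preceding sets.

*Proof* Two such orders are connected by exchanges of adjacent pairs $(Q,R),(Q',R')$ with $Q\cap R'=\emptyset$. Let $E$ be the union of the sets preceding both. From $Q'\perp EQ\mid R'$ we obtain $Q'\perp E\mid R'$ and $Q\perp Q'\mid E$. Contraction of the latter with $Q\perp E\mid R$ gives $Q\perp EQ'\mid R$. ■

DEFINITION 4 *A core of a scheme is a list $(B_i,J_{k_i})$ in which the indices $k_i$ are distinct, $B_i\subseteq I_{k_i}$, and the blocks $B_i$ partition $N$. We call $k_i$ the index of $B_i$, and $J_{k_i}$ its tail. A set is closed if it is a union of blocks and contains their tails. The core is tight if every closed set $A$ satisfies:*

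(T1) *If $\emptyset\neq I\subseteq A\cap I_k$ and $I\perp A\setminus I\mid J_k$, then $I$ is a block of index $k$ and $A\setminus I$ is closed.*

(T2) *If $A$ is the disjoint union of $S$ and $T$, and $S\perp T$, then $S$ and $T$ are closed.*

In (T1) the tail $J_k$ need not lie in $A$. A core is a causal network contained in the scheme. Tightness says that the last step in building a closed set must respect that network.

PROPOSITION 8 The system generated by a scheme is complete and deterministic for every assignment if and only if the scheme has a tight core. The global valuation is then
$$P=\bigotimes_i V_{k_i}^{\downarrow B_iJ_{k_i}}.$$

*Proof* For any core, $P$ is valid by successive extensions. If $A$ is closed, (2) shows that $P^{\downarrow A}$ is the combination of the factors whose blocks lie in $A$.

*Sufficiency.* Let the core be tight. We prove by induction on derivations that $M^{\downarrow A}=P^{\downarrow A}$ whenever $M$ is valid on $S$ and $A\subseteq S$ is closed. The case $A=N$ then gives determinism.

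The claim is trivial at the start and is preserved by marginalization. In a product on $ST$, the sets $A\cap S$ and $A\cap T$ are closed by (T2), and (1) applies.

Consider an extension of $M$ by $I\subseteq I_k$. If $A\cap I=\emptyset$, use the first case of (2). Otherwise decomposition gives $A\cap I\perp A\setminus I\mid J_k$. By (T1), $A\cap I$ is a block of index $k$ and $A\setminus I$ is closed. In particular $J_k\subseteq A$. By (2) and induction, the marginal on $A$ is
$$P^{\downarrow A\setminus I}\otimes V_k^{\downarrow(A\cap I)J_k}=P^{\downarrow A}.$$

*Necessity.* Assume completeness and determinism for every assignment. Fix a derivation on $N$, and let $k(v)$ be the origin of $v$ in it. There are four steps.

1. *The graph with arcs $u\to v$ for $u\in J_{k(v)}$ is acyclic.*

Take tables whose supports are the graphs of arbitrary functions $f_k:U_{J_k}\to U_{I_k}$. Every valid valuation then has a one-point support. Let $V$ be the global valuation, with support $\{x\}$.

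Consider the extension from which $v$ receives its origin. It is applied to a valuation on some set $S$. Replace the derivation of that valuation by a derivation of $V^{\downarrow S}$. The later operations remain legal, since legality depends only on domains. In the resulting global valuation, $v$ has the value $f_{k(v)}(x^{\downarrow J_{k(v)}})_v$. By determinism,
$$x_v=f_{k(v)}(x^{\downarrow J_{k(v)}})_v\quad\text{for all }v.$$
On a cycle we could choose the functions as in the proof of Proposition 3, so that these equations have no solution.

2. *For every derivation on $S$ and every $A\subseteq S$, there is a list $(Q_i,R_i)$ with union $A$ in which the variables of $Q_i$ have a common origin $k_i$ and*
$$Q_i\perp R_i\mid J_{k_i}.\tag{5}$$

We use induction on the derivation. Marginalization needs no argument. For an extension by $I$, take the list for $A\setminus I$, and append $(A\cap I,A\setminus I)$ if $A\cap I\ne\emptyset$.

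For a product on $ST$, concatenate the lists for $A\cap S$ and $A\cap T$. Let $(Q,R)$ belong to the second list, and let $E$ be the union of its predecessors in that list. From $S\perp T$ we get $Q\perp A\cap S\mid E$. Contraction with $Q\perp E\mid R$ gives the required statement $Q\perp E(A\cap S)\mid R$.

3. *There is a core.*

Apply step 2 to the fixed derivation with $A=N$, obtaining a list of length $r$. We replace $R_j$ by $J_{k_j}$ for $j=r,r-1,\dots,1$, and show that the pairs can always be ordered into a list.

At stage $j$, draw an arc from $Q$ to $Q'$ when $Q$ meets the set currently paired with $Q'$. A set $Q_i$ with $i\le j$ receives arcs only from sets of smaller index. So all descendants of $Q_j$ have indices greater than $j$, and are reached through tails already substituted. By step 1, $J_{k_j}$ meets none of them. It also misses $Q_j$.

By Proposition 7, we can order the list so that $Q_j$ is preceded by all its non-descendants. Their union $E$ contains $R_jJ_{k_j}$, and $Q_j\perp E\mid R_j$. Weak union gives $Q_j\perp E\mid R_jJ_{k_j}$. Contraction with (5) gives $Q_j\perp E\mid J_{k_j}$, which justifies the replacement.

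At the end, step 1 and Proposition 7 allow us to make the sets with a common origin consecutive. Let $Q'_1,\dots,Q'_t$ have origin $k$, and let $E$ be the union of the sets before them. Weak union gives $Q'_l\perp E\mid J_kQ'_1\cdots Q'_{l-1}$ for each $l$. Repeated contraction gives $Q'_1\cdots Q'_t\perp E\mid J_k$. Merging each such group produces a core.

4. *The core is tight.*

Let $M$ be valid on a closed set $A$. By Proposition 7 the blocks of $A$ can be placed first. Extending $M$ by the remaining blocks gives a global valuation with marginal $M$. Hence determinism implies $M=P^{\downarrow A}$.

Under the hypothesis of (T1), the valuation
$$M=\left(P^{\downarrow(A\setminus I)J_k}\otimes V_k^{\downarrow IJ_k}\right)^{\downarrow A}$$
is valid. Let table $k$ force its whole head to 1, and let every other table force its head to 0. The equality $M=P^{\downarrow A}$ shows that $I$ is contained in a block of index $k$.

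If (T1) still fails, there are $u\in I$ and $w\in A\setminus I$ such that $u$ lies in the block of $w$ or in its tail. Choose the tables of the core so that $x_u$ is free in $\{0,1\}$, $x_w$ copies $x_u$ on these two values, and all other variables are 0. Every point of $s(P^{\downarrow A})$ has $x_u=x_w$. The extension defining $M$ allows both values of $x_u$, whatever the value of $x_w$. Thus $M\ne P^{\downarrow A}$, a contradiction.

If (T2) fails, there is such a pair $u,w$ on opposite sides of the partition. The same tables distinguish the valid valuation $P^{\downarrow S}\otimes P^{\downarrow T}$ from $P^{\downarrow A}$. ■

The criterion depends neither on the calculus nor on the sizes of the sets $U_i$.

## 5. RECOGNITION OF COMPLETE SYSTEMS

Tightness refers to exponentially many closed sets, but only a few of them need to be examined.

PROPOSITION 9 Whether a scheme generates a complete and deterministic system for every assignment can be decided in time polynomial in $n$ and $\sum_k2^{|I_k|}$, given an oracle for membership in $D$.

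*Proof* Start with $A=N$. Find $k$ and a nonempty $I\subseteq A\cap I_k$ with $I\perp A\setminus I\mid J_k$. Remove $I$ from $A$, and repeat.

Suppose that a tight core exists. As long as $A$ is closed and nonempty, its last block is a possible choice. By (T1), every possible choice is a block with its own index and leaves a closed set. So the procedure recovers the core in reverse order. We therefore reject if the procedure gets stuck or its output is not a core.

It remains to test a given core for tightness. Write $\mathrm{cl}(X)$ for the least closed set containing $X$.

Suppose that (T1) fails for $k,I,A$. If $I$ is not a block of index $k$, it also fails for $\mathrm{cl}(I)$. Otherwise some $w\in A\setminus I$ belongs to a block whose tail meets $I$, and it fails for $\mathrm{cl}(I\cup\{w\})$. Thus it suffices to test the sets $\mathrm{cl}(I\cup\{w\})$, $w\in N$, for each $k$ and $I$.

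Assume now that (T1) holds. For each block $B$, divide $\mathrm{cl}(B)\setminus B$ into connected components, regarding each of its blocks together with its tail as connected. We claim that (T2) fails if and only if, for some $B$ and one of these components $K$,
$$K\perp \mathrm{cl}(B)\setminus K.\tag{6}$$
Statement (6) violates (T2), because $\mathrm{cl}(B)\setminus K$ contains $B$ and so cannot be closed.

Conversely, let $A=ST$ be a violation of (T2) with $A$ minimal. For some block $B\subseteq A$ with tail $J$, the set $BJ$ meets both $S$ and $T$. By minimality $A=\mathrm{cl}(B)$, and $S\setminus B$ and $T\setminus B$ are closed.

If $B$ meets both sides, weak union gives $B\cap S\perp B\cap T\mid A\setminus B$. The core gives $B\cap S\perp A\setminus B\mid J$. By contraction, $I=B\cap S$ violates (T1).

We may therefore assume $B\subseteq T$. Then $S$ is a nonempty union of components. Let $K$ be one of them. The closed sets $K$ and $S\setminus K$ are independent: place $K$ first in the list, followed by $S\setminus K$, and apply weak union and contraction block by block. Also $K\perp T\mid S\setminus K$ by weak union. Contraction gives (6). ■

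In particular, the test takes polynomial time when the heads have bounded size and $D$ is given by d-separation. Completeness without determinism is much harder, because a derivation may remove and reintroduce the same variable many times.

PROPOSITION 10 Let $D$ be given by d-separation in a directed acyclic graph supplied with the scheme. Deciding whether the generated system is complete is EXPTIME-complete. This remains true if the graph has no loops (undirected cycles), every head has one variable, and every tail has at most four.

*Proof* By Proposition 6, the sets carrying a valid valuation can be computed by closing a family of subsets of $N$ under three operations. This takes exponential time. We prove hardness through an auxiliary machine.

*The machine.* It has finitely many states, including $q_0$ and $q_*$, and two groups of registers, called left and right. A *memory* $x$ gives each register the content 0, 1, or blank. Each transition joins two distinct states and is either a test $r=a$ or a write $r:=a$, with $a\in\{0,1\}$.

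The *reachable* pairs $(q,x)$ form the least set that contains $q_0$ with the blank memory and is closed under transitions and under *merging*. Merging takes reachable pairs $(q,x)$ and $(q',x')$ to $(q_0,x'')$, where $x''$ has the left registers of $x$ and the right registers of $x'$.

Reachability of $q_*$ is EXPTIME-hard. To see this, recall that EXPTIME equals alternating polynomial space [16]. Take an alternating machine using polynomial space, with two successors for each non-halting configuration, and fix its input. Give each side a flag and registers for one configuration. Give the left side additional work registers. From $q_0$, the program guesses a configuration $c$ in the work registers and verifies one of the following:

- $c$ is halting and accepting;
- $c$ is existential, the left flag is 1, and the left side holds a successor of $c$;
- $c$ is universal, both flags are 1, and the two sides hold its two successors.

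If $c$ is the initial configuration, the program may then go to $q_*$. It may also choose a side, set its flag to 0, copy $c$ there, and set the flag to 1. The verifications evaluate Boolean circuits, writing each work register before reading it. Polynomially many transitions suffice.

A side with flag 1 always holds an accepted configuration. Conversely, by induction on acceptance and using merging, every accepted configuration can be placed on either side with flag 1. Hence $q_*$ is reachable exactly when the input is accepted.

*The scheme.* Subdivide each write $e$, from $q$ to $q'$, as $q\to b_e\to w_e\to q'$. The graph defining $D$ has the following nodes:

- two roots $z_L,z_R$, forming the set $Z$;
- for each register $r$, a *hub* $h_r$, whose parent is the root of its side and whose children are two *data nodes* $[r,0]$ and $[r,1]$;
- a hub $h_0$, whose parents are both roots and whose children are the *state nodes*, one for each state, including the $b_e$ and $w_e$;
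- an isolated node $t$.

This graph has no loops. The tables are:

- $(z_L\mid\emptyset)$, $(z_R\mid\emptyset)$, $(q_0\mid Z)$, and $(t\mid q_*)$;
- for a test $r=a$ from $q$ to $q'$, the table $(q'\mid Z,q,[r,a])$;
- for a write $e$ of $r:=a$ from $q$ to $q'$, the tables
$$(b_e\mid Z,q),\quad(w_e\mid Z,b_e),\quad([r,a]\mid Z,w_e),\quad(q'\mid Z,w_e,[r,a]);$$
- for each hub $h$, the table $(h\mid Z,t)$, and for each child $v$ of $h$, the table $(v\mid h)$.

For sets containing neither hubs nor $t$, d-separation gives two facts.

(i) Let $v\notin S$ be a data or state node, and let $Z\subseteq J\subseteq S$. Then $v\perp S\mid J$ if and only if $S\setminus J$ contains no sibling of $v$.

(ii) Two nonempty sets are independent if and only if one consists of left nodes and the other of right nodes. Here the nodes of a side are its root and its data nodes.

*Reachability implies completeness.* Let $\Delta(x)$ be the set of nodes $[r,x_r]$ for the non-blank registers. For every reachable $(q,x)$, the set $Z\cup\{q\}\cup\Delta(x)$ carries a valid valuation. This is clear at the start. For a test, add $q'$ and remove $q$. For a write, add $b_e$ and remove $q$; add $w_e$ and remove $b_e$ and any data node of $r$; then add $[r,a]$, add $q'$, and remove $w_e$. These extensions are legal by (i). For merging, marginalize the two valuations to the respective sides, take their product using (ii), and add $q_0$.

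If $q_*$ is reachable, we obtain a valid valuation on $\{t\}$. From it we can add the roots, then the hubs, and then their children. So the system is complete.

*Completeness implies reachability.* In a derivation on $N$, take a minimal subderivation whose domain contains $t$. It ends with an extension of a set containing $q_*$. That set is derived without $t$, and therefore without hubs.

For an original state $p$, call $(p,x)$ *good* if it is reachable. If $p$ is $b_e$ or $w_e$, where $e$ writes $r:=a$ from $q$, call $(p,x)$ good if $x$ equals $y$ or $y[r:=a]$ for some reachable $(q,y)$. Merging a pair with itself shows that $(q_0,x)$ is reachable whenever some $(p,x)$ is good.

We claim that, for every set $S$ derived without $t$, there is a memory $x$ such that:

- $(q_0,x)$ is reachable, and the data nodes of $S$ lie in $\Delta(x)$;
- $(p,x)$ is good for every state node $p\in S$;
- $S$ has at most two state nodes, and if it has two, they are consecutive in the subdivided program.

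The claim holds for the empty set. It is preserved by marginalization and by the addition of a root. It is preserved by products because of (ii) and merging.

By (i), the table $(q_0\mid Z)$ can be used only when no state node is present. Any other table adding a state can be used only when the state in its tail is the only one present. The new state is then good for the same memory. In particular, on passing from $w_e$ to $q'$, the presence of $[r,a]$ forces $x=y[r:=a]$.

Finally, $[r,a]$ can be added from $w_e$ only when $S$ has no data node of $r$. The state nodes of $S$ then lie in $\{b_e,w_e\}$ or in $\{w_e,q'\}$. All three states are good for $x[r:=a]$, which we take as the new memory.

This proves the claim. Applied to the set containing $q_*$, it shows that $q_*$ is reachable. ■

## 6. CONCLUSIONS

Directed acyclic graphs were proposed in [1] as a convenient way to obtain exactly one global valuation. For finite variables, and under Axioms 7 and 8, we have shown that they are forced when the tables may be chosen freely. If independence statements constrain the joint valuation, the whole scheme is a causal network. If they authorize inferences, the scheme contains a tight causal network whose product is the only global valuation. With d-separation and bounded tables, the latter property is decidable in polynomial time, although completeness alone is not.

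Three questions remain open here. We do not know whether the rationality assumption in Proposition 5 can be removed. Example 4 shows that the schemes that always have at least one solution form a larger class, which we have not characterized. Finally, Examples 1 and 2 show that context-specific and Gaussian models admit other schemes with unique solutions, and it would be interesting to classify them.
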